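\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\eqf}{eqf}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\poly}{poly}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\begin{document}

\title{Computing Optimal Tolls in Routing Games by Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

{\small \paragraph{Abstract.}
How can one find optimal tolls in a nonatomic routing game whose polynomial latency functions are hidden? Barman, Bhaskar and Swamy showed that polynomially many trials suffice if each trial reveals the equilibrium flow and its total latency. Their proof runs a toll-finding algorithm inside a zero-order method for convex optimization. We give a short proof that needs no zero-order optimization: measure the total latency at $O(m)$ flows chosen in advance, where $m$ is the number of edges, and interpolate. The tools are the basic ellipsoid method and Cramer's rule. The proof applies to every multicommodity network and reaches error $\epsilon$ with a number of queries that is cubic in $m$, up to a factor logarithmic in $1/\epsilon$ and the size parameters.}

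\vspace{2em}

\section{Introduction and Preliminaries}

Consider a nonatomic routing game on a directed graph $G=(V,E)$ with $n$ vertices and $m$ edges, in which commodity $i\in[k]$ sends a rational demand $d_i>0$ from $s_i$ to $t_i\neq s_i$. Put $D:=\max\{1,\sum_i d_i\}$. We identify a multicommodity flow with its vector $f\in\mathbb{R}^m$ of total edge flows, and write $F$ for the polytope of feasible flows with $f_e\le D$ on every edge. Nothing is lost by working in $F$, since cancelling the cycles of each commodity moves any feasible flow into $F$ without increasing any coordinate.

The latency of edge $e$ is a polynomial $l_e(x)=\sum_{j=0}^r l_{ej}x^j$, where $r$ is a constant. We identify $l=(l_e)_{e\in E}$ with its vector of $N:=m(r+1)$ coefficients, and assume that it lies in the box
\[
B:=\{\,l\in[0,U]^N : l_{e1}\ge 1/U \text{ for all } e\in E\,\}.
\]
Here $U\ge 1$ is known and $\log U=\poly(\mathcal I)$, where $\mathcal I$ is the input size. The box contains the \emph{standard degree-$r$ polynomials} of~\cite{BLSS}, which are the latency functions considered in~\cite{BBS}. The total latency of a flow is $\cost(f,l):=\sum_e f_e\,l_e(f_e)$, and $\opt(l)$ is its minimum over $F$. With $L:=(r+1)^2UD^r$, we have
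\begin{equation}\label{eq:bounds}
0\le l_e(f_e)\le \frac{\partial \cost(f,l)}{\partial f_e}\le L
\qquad\text{for all } l\in B,\ f\in F,\ e\in E.
\end{equation}

Given tolls $\tau\in\mathbb{R}^m_+$, a flow $f$ is a Wardrop equilibrium if every commodity uses only shortest paths for the edge lengths $l(f)+\tau$, where $l(f):=(l_e(f_e))_{e\in E}$. We use the usual variational form of this condition~\cite{Roughgarden}: the equilibrium is the unique $f\in F$ such that
\begin{equation}\label{eq:vi}
\ip{l(f)+\tau}{g-f}\ge 0\qquad\text{for all } g\in F.
\end{equation}
We denote it by $\eqf(l,\tau)$ and call it the flow induced by $\tau$.

The algorithm knows the network, the demands, $r$ and $U$, but not the true latency functions $l^*\in B$. It may query tolls $\tau\ge 0$. The oracle of Bhaskar, Ligett, Schulman and Swamy~\cite{BLSS} answers with $\eqf(l^*,\tau)$. The oracle of Barman, Bhaskar and Swamy~\cite{BBS} also reports the total latency of this flow. We need these answers only up to an additive error of our choosing, specified by polynomially many bits. An oracle that returns approximate equilibria therefore suffices as well (see~\cite[Lemma~3.5]{BLSS}).

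The main theorem of~\cite{BBS} is that $\poly(\mathcal I,\log(1/\epsilon))$ queries to the second oracle yield tolls whose equilibrium has total latency at most $\opt(l^*)+\epsilon$. Its proof combines the algorithm of~\cite{BLSS} for inducing a target flow with the zero-order method of Nemirovsky and Yudin~\cite[Chapter~9]{NY}. Roth, Ullman and Wu~\cite{RUW} independently used the same two levels, with a randomized zero-order method and without assuming a polynomial form for the latencies. Cui, Fazel and Du~\cite{CFD} later studied a different model, with flow-dependent tolls and observations of each edge's latency. We reprove the theorem of~\cite{BBS}, as Theorem~\ref{thm:main} below, without invoking either of its two ingredients. Where the bound in~\cite{BBS} calls for inducing on the order of $(mk)^7$ target flows, times logarithmic factors, we induce at most $m(r+1)+1$.

The individual devices are borrowed. Measuring a flow by first inducing it is the plan of~\cite{BBS,RUW}. Running the ellipsoid method on the tolls alone, as in Proposition~\ref{prop:induce}, follows~\cite[Appendix~D]{RUW}. Proposition~\ref{prop:S}(a) is the easy part of the known result that minimal flows can be induced~\cite{FJM,KK,YH}. Proposition~\ref{prop:spanner} is the barycentric spanner of Awerbuch and Kleinberg~\cite{AK}. Our contribution is to show that a spanner of a suitable set of inducible flows can replace the whole outer optimization.

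\section{Computing Optimal Tolls}

\subsection{Tolls from the equilibrium flow alone}

The equilibrium flow by itself does not determine the optimal tolls. We recall the example of~\cite{BBS}, altered so that all latencies are strictly increasing. Send one unit of demand over two parallel edges, with latency functions $l^1=(2x,\,x)$ or $l^2=(x+1,\,2x)$. At the flow $(z,1-z)$, the first latency minus the second is $3z-1$ in both games, so all tolls induce the same flow in both. But the total latency exceeds its minimum by $3(z-\frac13)^2$ in the first game and by $3(z-\frac12)^2$ in the second. For every $z$, one of these is at least $1/48$.

\subsection{Tolls from the equilibrium flow and its total latency}

From now on the oracle also reports the total latency. The proof rests on the fact that $\cost(f,l)$ is \emph{linear} in the $N$ unknown coefficients. On any set of flows, it is therefore determined by its values at $N$ or fewer well-chosen members of the set. We first show how to measure the total latency of a flow that can be induced. We then describe a set of inducible flows that does not depend on $l^*$ and always contains a nearly optimal flow, and we interpolate on that set.

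\paragraph*{Inducing a target flow.} We use the central-cut ellipsoid method in the following form.

\begin{theorem}[{\cite[Section~3.2]{GLS}}]\label{thm:ellipsoid}
Given rationals $0<\rho\le 1\le R$, there is a deterministic procedure that in each round proposes a point $\tau\in\mathbb{Q}^m$ and receives a nonzero reply $h\in\mathbb{Q}^m$, with the following guarantee. If there is a cube $Q\subseteq[0,R]^m$ of side $\rho$ such that every reply satisfies $\ip{\sigma-\tau}{h}\ge0$ for all $\sigma\in Q$, then the number of rounds is $O(m^2\log(2mR/\rho))$. The running time is polynomial in $m$ and the encoding lengths of $R$, $\rho$ and the replies.
\end{theorem}

The reply we need is simply the observed flow minus the target flow.

\begin{prop}\label{prop:induce}
Let $T\ge1$ and $0<\gamma\le1$ be given. Let $f$ be a flow, known to any desired accuracy, that is induced by some unknown tolls $\tau^\circ\in[0,T]^m$. With $O(m^2\log(2mUDT/\gamma))$ queries we can find tolls $\tau\ge0$ and a number $y$ such that both $y$ and $\cost(\eqf(l^*,\tau),l^*)$ are within $\gamma$ of $\cost(f,l^*)$.
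\end{prop}

\begin{proof}
Run the procedure of Theorem~\ref{thm:ellipsoid}, with
\[
\delta:=\frac{\gamma}{4mL},\qquad R:=T+1,\qquad \rho:=\frac{\delta^2}{2mU(D+R)},\qquad Q:=\tau^\circ+[0,\rho]^m .
\]
If the proposed point $\tau$ lies outside $[0,R]^m$, reply with the inward normal of a violated bound. Otherwise query $\tau$. Write $g:=\eqf(l^*,\tau)$ and $x:=g-f$. From approximations of $g$ and $f$ within $\rho/2$, compute a rational $h$ with $\|h-x\|_\infty\le\rho$.

If $\|h\|_\infty\le2\delta$, stop and output $\tau$ and the reported total latency $y$. In this case $\|x\|_\infty\le3\delta$, so~\eqref{eq:bounds} gives $|\cost(g,l^*)-\cost(f,l^*)|\le 3mL\delta=3\gamma/4$. The oracle's error in $y$ is at most $\rho\le\gamma/4$, so the output is correct.

If $\|h\|_\infty>2\delta$, reply with $h$. In this case $\|x\|_\infty>\delta$. Add the inequalities~\eqref{eq:vi} for the equilibria $f$ and $g$, each tested against the other. Since every $l^*_e$ has slope at least $1/U$, we get
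\[
\ip{\tau^\circ-\tau}{x}\ \ge\ \ip{l^*(g)-l^*(f)}{g-f}\ \ge\ \|x\|_2^2/U\ >\ \delta^2/U .
\]
Hence every $\sigma\in Q$ satisfies
\[
\ip{\sigma-\tau}{h}=\ip{\tau^\circ-\tau}{x}+\ip{\sigma-\tau^\circ}{x}+\ip{\sigma-\tau}{h-x}
\ \ge\ \delta^2/U-m\rho D-mR\rho\ >\ 0 .
\]
All replies thus meet the condition of Theorem~\ref{thm:ellipsoid}, so we must stop within the stated number of rounds.
\end{proof}

\paragraph*{Flows that can be induced.} Fix $0<\epsilon\le1$, and put
\[
\theta:=\epsilon/5,\qquad \eta:=\theta/(mD),\qquad W:=n+L/\eta .
\]
Let $S$ be the set of flows that minimize $\ip{w}{\cdot}$ over $F$ for some $w\in[1,W]^m$. This set does not depend on $l^*$. It is a union of faces of $F$, so it is compact, though it need not be convex. For $l\in B$, let $f^l$ be the minimizer over $F$ of the strictly convex function $\cost(f,l)+\eta\sum_e f_e$.

\begin{prop}\label{prop:S}
\emph{(a)} Every $f\in S$ is induced by tolls in $[0,LW]^m$.
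\emph{(b)} For every $l\in B$, we have $f^l\in S$ and $\cost(f^l,l)\le\opt(l)+\theta$.
\end{prop}

\begin{proof}
(a) Let $f$ minimize $\ip{w}{\cdot}$, where $w\in[1,W]^m$, and take $\tau:=Lw-l^*(f)$. By~\eqref{eq:bounds}, $\tau\in[0,LW]^m$. Since $l^*(f)+\tau=Lw$, condition~\eqref{eq:vi} holds.

(b) By first-order optimality, $f^l$ minimizes $\ip{w}{\cdot}$ over $F$ for $w:=\mathbf 1+\nabla_f\cost(f^l,l)/\eta$. This vector lies in $[1,W]^m$ by~\eqref{eq:bounds}. The bound on the total latency holds because $0\le\eta\sum_ef_e\le\theta$ on $F$.
\end{proof}

\paragraph*{Interpolating the total latency.} Define $\phi(f):=(f_e^{\,j+1})_{e\in E,\,0\le j\le r}\in\mathbb{R}^N$, so that $\cost(f,l)=\ip{l}{\phi(f)}$. For $\Lambda\ge1$, call $g^1,\dots,g^q\in S$ a \emph{$\Lambda$-test set} if $q\le N$ and every $f\in S$ satisfies
\begin{equation}\label{eq:test}
\phi(f)=\sum_{i=1}^q\lambda_i\,\phi(g^i)\qquad\text{for some $\lambda$ with }\sum_{i=1}^q|\lambda_i|\le\Lambda .
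\end{equation}

\begin{prop}\label{prop:spanner}
There is an $N$-test set.
\end{prop}

\begin{proof}
Identify the linear span of $\phi(S)$ with $\mathbb{R}^q$, where $q\le N$. By compactness, we can choose $g^1,\dots,g^q\in S$ to maximize $|\det(\phi(g^1),\dots,\phi(g^q))|$. The maximum is positive, so these vectors form a basis. Expand $\phi(f)$ in this basis, for $f\in S$. By Cramer's rule, $|\lambda_i|$ is the absolute determinant obtained on replacing $g^i$ by $f$, divided by the maximum. Hence $|\lambda_i|\le1$.
\end{proof}

\paragraph*{The algorithm.} Fix a $\Lambda$-test set $g^1,\dots,g^q$. This takes no queries, since $S$ is known. Put $\gamma:=\theta/(2\Lambda)$ and $T:=LW$.
\begin{enumerate}
\item \emph{Measure.} Apply Proposition~\ref{prop:induce} to each $g^i$, obtaining $y_i$ with $|y_i-\cost(g^i,l^*)|\le\gamma$.
\item \emph{Fit.} Find any $l\in B$ that satisfies the linear constraints $|y_i-\cost(g^i,l)|\le\gamma$ for all $i$.
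\item \emph{Induce.} Apply Proposition~\ref{prop:induce} to $f^l$, and output the resulting tolls $\tau$.
\end{enumerate}

\begin{theorem}\label{thm:main}
For every multicommodity routing game with $l^*\in B$, the algorithm outputs tolls $\tau\ge0$ with
\[
\cost(\eqf(l^*,\tau),l^*)\le\opt(l^*)+\epsilon .
\]
With an $N$-test set, it makes $O(m^3\log(mnUD/\epsilon))$ queries.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:S}, all the targets lie in $S$ and are induced by tolls in $[0,T]^m$, so Steps~1 and~3 can be carried out. Step~2 has a solution, namely $l^*$. The functions $\cost(\cdot,l)$ and $\cost(\cdot,l^*)$ differ by at most $2\gamma$ at each $g^i$. Taking the inner product of~\eqref{eq:test} with $l-l^*$ shows that they differ by at most $2\gamma\Lambda=\theta$ on all of $S$. Since $f^l$ and $f^{l^*}$ both lie in $S$,
\begin{align*}
\cost(\eqf(l^*,\tau),l^*)
&\le\cost(f^l,l^*)+\theta && \text{by Step 3,}\\
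&\le\cost(f^l,l)+2\theta && \text{since } f^l\in S,\\
&\le\cost(f^{l^*},l)+3\theta && \text{by Proposition~\ref{prop:S}(b) for } l,\\
&\le\cost(f^{l^*},l^*)+4\theta && \text{since } f^{l^*}\in S,\\
&\le\opt(l^*)+5\theta && \text{by Proposition~\ref{prop:S}(b) for } l^*.
\end{align*}
There are at most $N+1=O(m)$ calls to Proposition~\ref{prop:induce}, and each makes $O(m^2\log(mnUD\Lambda/\epsilon))$ queries.
\end{proof}

This completes the proof of the theorem of~\cite{BBS}. Since $\cost(\cdot,l^*)$ is $(2/U)$-strongly convex, the induced flow is also within Euclidean distance $\sqrt{U\epsilon}$ of the optimal flow.

\paragraph*{Running time.} Theorem~\ref{thm:main}, like the result stated in~\cite{BBS}, counts queries. The only computation that may be expensive is the choice of the test set. As $\Lambda$ enters only through its logarithm, any basis with short encoding will do.

\begin{prop}\label{prop:time}
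After a preprocessing step that makes no queries, the algorithm can be run in time $\poly(\mathcal I,\log(1/\epsilon))$. If $G$ is acyclic, the preprocessing also takes polynomial time.
\end{prop}

\begin{proof}
Let $F'\subseteq S$ be a face of $F$, and let $v_0,\dots,v_p$ be affinely independent vertices of $F'$ that span its affine hull. Put $x(\alpha):=v_0+\sum_{j=1}^p\alpha_j(v_j-v_0)/(r+1)$. The \emph{grid points} $x(\alpha)$ with $\alpha\in\mathbb{Z}^p_+$ and $\sum_j\alpha_j\le r+1$ lie in $F'$, and there are at most $(m+1)^{r+1}$ of them. The map $\alpha\mapsto\phi(x(\alpha))$ is polynomial of degree at most $r+1$. Newton's forward-difference formula therefore writes each of its values as a linear combination of the images of the grid points. In particular, these images span $\phi(F')$.

The preprocessing does this for a family of faces whose union is $S$. It then selects grid points $g^1,\dots,g^q$ whose images form a basis of the span of $\phi(S)$. The vertices of $F$ are projections of basic solutions of the multicommodity flow constraints, so the $g^i$ have encoding length $\poly(\mathcal I)$. The entries of $\phi(f)$ lie in $[0,D^{r+1}]$, so Cramer's rule gives~\eqref{eq:test} with an explicit $\Lambda=2^{\poly(\mathcal I)}$.

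With this test set, Step~1 takes polynomial time by Theorem~\ref{thm:ellipsoid}, and Step~2 is a linear program of polynomial size. Step~3 needs $f^l$ within $\rho/2$. By strong convexity, it suffices to solve the explicit convex program defining $f^l$ within additive error $\rho^2/(4U)$, which takes polynomial time~\cite{GLS}.

If $G$ is acyclic, let $\pi:V\to[n]$ be a topological order, and give edge $uv$ the length $w_{uv}:=\pi(v)-\pi(u)\in[1,W]$. Then $\ip{w}{f}=\sum_id_i(\pi(t_i)-\pi(s_i))$ is constant on $F$, so $S=F$. Only the face $F'=F$ is needed, and $v_0,\dots,v_p$ can be found by linear programming~\cite[Chapter~6]{GLS}.
\end{proof}

We do not obtain polynomial-time preprocessing for networks with directed cycles. As far as we can see, the argument of~\cite{BBS} does not give a polynomial-time algorithm for them either. Its zero-order method needs the total latency throughout the set of feasible flows, and in such networks some feasible flows cannot be induced, even approximately. For example, send one unit from $s$ to $t$ over the edges $su,sv,uv,vu,ut,vt$. Tolls can induce either of the paths $suvt$ and $svut$. They cannot come close to the average of the two, because~\eqref{eq:vi} forces $\min\{f_{uv},f_{vu}\}=0$ at every equilibrium. Interpolation does not need a convex domain, which is why Theorem~\ref{thm:main} holds for all networks.

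\begin{thebibliography}{11}

\bibitem{AK}
B.~Awerbuch and R.~Kleinberg.
Online linear optimization and adaptive routing.
\emph{Journal of Computer and System Sciences}, 74(1):97--114, 2008.

\bibitem{BBS}
S.~Barman, U.~Bhaskar and C.~Swamy.
Computing optimal tolls in routing games without knowing the latency functions.
arXiv:1505.04897, 2015.

\bibitem{BLSS}
U.~Bhaskar, K.~Ligett, L.~J. Schulman and C.~Swamy.
Achieving target equilibria in network routing games without knowing the latency functions.
\emph{Games and Economic Behavior}, 118:533--569, 2019. Numbering follows arXiv:1408.1429.

\bibitem{CFD}
Q.~Cui, M.~Fazel and S.~S. Du.
Learning optimal tax design in nonatomic congestion games.
arXiv:2402.07437, 2024.

\bibitem{FJM}
L.~Fleischer, K.~Jain and M.~Mahdian.
Tolls for heterogeneous selfish users in multicommodity networks and generalized congestion games.
In \emph{Proceedings of FOCS}, 2004.

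\bibitem{GLS}
M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem{KK}
G.~Karakostas and S.~G. Kolliopoulos.
Edge pricing of multicommodity networks for heterogeneous selfish users.
In \emph{Proceedings of FOCS}, 2004.

\bibitem{NY}
A.~S. Nemirovsky and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem{RUW}
A.~Roth, J.~Ullman and Z.~S. Wu.
Watch and learn: Optimizing from revealed preferences feedback.
In \emph{Proceedings of STOC}, 2016. Numbering follows arXiv:1504.01033.

\bibitem{Roughgarden}
T.~Roughgarden.
\emph{Selfish Routing and the Price of Anarchy}.
MIT Press, 2005.

\bibitem{YH}
H.~Yang and H.-J. Huang.
The multi-class, multi-criteria traffic network equilibrium and systems optimum problem.
\emph{Transportation Research Part B}, 38(1):1--15, 2004.

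\end{thebibliography}

\end{document}
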